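# On the limits of estimating the probability of a failure set under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known results on estimating the probability of a failure set beyond the data require the exponent measure to be regular near the boundary of the set. We remove this assumption. For sets whose coordinatewise affine images form a Vapnik–Chervonenkis class, we prove a finite-sample error bound that holds for every spectral measure, with a bias term that vanishes for generalized Pareto tails. In fixed dimension, for distinct extreme value indices above $-1/2$, we prove a matching lower bound. The optimal rate depends on all the indices: in $\mathbb R^d$, nearly equal nonpositive indices cost $d-1$ extra logarithmic factors. A Besicovitch set shows that the complexity condition cannot be dropped. Finally, we consider generalized Pareto tails in $C[0,1]$ with an index function above $-1/2$, and failure sets of probability of order $1/n$ given by two linear inequalities in $O(\log n)$ sites. Consistent estimation is always possible if and only if the index function is constant.

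*Keywords and phrases:* failure probability; multivariate generalized Pareto distribution; minimax rate; Besicovitch set; infinite dimensional

## 1 Introduction and results in Euclidean space

Let $X_1,\dots,X_n$ be i.i.d. random vectors in $\mathbb R^d$ with law $P$ and empirical measure $P_n$. We wish to estimate $p=P(C)$ for a Borel set $C$ that may contain no observation. The standard method fits generalized Pareto margins to the $k$ largest values. It then shrinks $C$ by a factor $c$ on the Pareto scale, takes the relative frequency of the resulting set and divides by $c$.

Ferreira, de Haan and Lin (2005) prove that this estimator is ratio consistent if the smallest extreme value index $\underline\gamma$ exceeds $-1/2$ and $w_{\underline\gamma}(c)=o(\sqrt k)$, where
$$w_g(c)=c^{-g}\int_1^c s^{g-1}\log s\,ds .$$
They avoid the Vapnik–Chervonenkis (VC) conditions of de Haan and Sinha (1999) and Draisma, Drees, Ferreira and de Haan (2004), and they also treat $C[0,1]$. Their standardized failure set must be fixed and have a boundary of exponent measure zero. Drees and de Haan (2015) obtain the rate $w_{\underline\gamma}(c)/\sqrt k$, with a limit law, for a fixed increasing set in the plane and a continuous spectral density. The finite-sample bounds of Clémençon et al. (2023) concern the spectral measure itself and also limit the mass near boundaries. The related lower bounds known to us are univariate (Hall and Welsh (1984); Drees (1998); Novak (2014)).

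We ask what can be achieved without such regularity. Accurate marginal estimators are then not enough. Suppose that both coordinates equal the same standard exponential variable, and let $C=\{x_2>x_1>u\}\cup\{x_1>u+1\}$. An arbitrarily small overestimate of the second scale moves the estimate from about $e^{-u-1}$ to about $e^{-u}$. Our remedy is to fit the margins so that the empirical tail is as homogeneous as possible.

Write $\psi_g(t)=\int_0^te^{gr}dr$. Operations on vectors are coordinatewise. For $\theta=(\gamma,a,b)\in\mathbb R^d\times(0,\infty)^d\times\mathbb R^d$ put
$$T(t)=b+a\psi_\gamma(t),\qquad E_t=\{x:x\not\le T(t)\},\qquad G_tx=T(t)+e^{\gamma t}(x-b).$$
Then $G_sG_t=G_{s+t}$ and $G_sE_t=E_{s+t}$. On the Pareto scale, $G_t$ is multiplication by $e^t$. Let $Q=(n/k)P$ and $Q_n=(n/k)P_n$. Our conditions, for some $\theta$, $\beta\ge0$ and $M,V\ge1$, are as follows.

1. $|\gamma_j|\le M$ for all $j$. The set of distinct values among the $\gamma_j$ is $\Gamma=\{g_1,\dots,g_m\}$.

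2. The class $\mathcal A$ of images of $C$ under the maps $x\mapsto\lambda x+\mu$, with $\lambda\in(0,\infty)^d$ and $\mu\in\mathbb R^d$, has VC dimension at most $V$.

3. $|Q\{x_j>T_j(t)\}-e^{-t}|\le\beta$ for all $j$ and $0\le t\le4$.

4. $|e^tQ(G_tB)-Q(B)|\le\beta$ for all $t\ge0$ and all $B\in\mathcal A$ with $B\subset E_0$.

5. $L:=\sup\{t:C\subset E_t\}$ satisfies $6\le L<\infty$. We put $c=e^L$.

Conditions 3 and 4 define the bias. They hold with $\beta=0$ for a multivariate generalized Pareto tail with any spectral measure, including discrete and singular ones. (Coordinates equal to $-\infty$ may be allowed.) In general they are second order conditions, comparable to (D1) of Drees and de Haan (2015). They do not follow from the domain of attraction condition alone.

Let $e_g(t)=e^{-gt}$ and $(f*h)(t)=\int_0^tf(r)h(t-r)\,dr$. Define
$$w_\Gamma(c)=(1*1*e_{g_1}*\dots*e_{g_m})(\log c).$$
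For $m=1$ this is $w_{g_1}(c)$.

Next we define the estimator. For a candidate $\theta'$, with associated $T',E',G'$, let
$$\Delta(\theta')=\max_{j\le d,\ t\in\{1,2,3\}}\big|Q_n\{x_j>T'_j(t)\}-e^{-t}\big|\ \vee\sup_{B\in\mathcal A,\ B\subset E'_0}\big|eQ_n(G'_1B)-Q_n(B)\big| .$$
Choose any $\hat\theta$ with $\Delta(\hat\theta)\le\inf\Delta+k^{-1/2}$. Put $\hat L=\sup\{t:C\subset\hat E_t\}$, $N=\lfloor\hat L\rfloor-3$ and
$$\hat p=e^{-N}P_n(\hat G_{-N}C),$$
with $\hat p=0$ if $\hat L$ is not finite. This is the standard estimator with a new marginal fit.

**Theorem 1.1.** *There is a constant $K=K(m,M)$ with the following property. Assume Conditions 1–5, let $u\ge1$, and suppose that $\varepsilon=\beta+u\sqrt{dV/k}$ satisfies $Kw_\Gamma(c)\varepsilon\le1$. Then, with probability at least $1-K/u^2$,*
$$|\hat p-p|\le K\,\frac{k}{nc}\,w_\Gamma(c)\,\varepsilon .$$

Call $(P,C)$ *exact* if Conditions 1–5 hold with $\beta=0$ and $1/4\le ncP(C)/k\le2$. For exact pairs with bounded $d$ and $V$, Theorem 1.1 gives a relative error of order $w_\Gamma(c)/\sqrt k$. This order cannot be improved.

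**Theorem 1.2.** *Let $d\ge2$ and $-1/2<g<M$. There are constants $V_d$ and $\kappa=\kappa(d,g,M)>0$ with the following property. Let $\gamma_1,\dots,\gamma_d\in(g,M)$ be distinct, $1\le k\le n/3$ and $c_0\ge e^7$. Then there are exact pairs $(P_0,C)$ and $(P_1,C)$, with $C$ open and $V=V_d$, such that every estimator $\tilde p$ satisfies*
$$\max_{i=0,1}P_i^n\Big\{\Big|\frac{\tilde p}{P_i(C)}-1\Big|>\kappa\min\Big(1,\frac{w_\Gamma(c_0)}{\sqrt k}\Big)\Big\}\ge\frac14 .$$
*The indices and the values of $c$ of both pairs can be taken arbitrarily close to $\gamma$ and $c_0$.*

**Corollary 1.1.** *Fix $d\ge2$ and $-1/2<g<M$, and let $k=k_n\le n/3$ and $c_n\ge e^8$. Consider the exact pairs with $V=V_d$, $\gamma\in[g,M]^d$ and $c\le c_n$. An estimator that is ratio consistent uniformly over these pairs exists if and only if $W(c_n)=o(\sqrt k)$, where*
$$W(c)=\begin{cases}\log c,&g>0,\\ (\log c)^{d+1},&g=0,\\ c^{-g}(\log c)^{d-1},&g<0.\end{cases}$$

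Indeed, $w_\Gamma$ is continuous and decreasing in each $g_i$. At $g_1=\dots=g_m=g$ it equals $\int_0^L(L-r)r^{m-1}e^{-gr}dr/(m-1)!$. This is $O(W(c))$ for $m\le d$, and of exact order $W(c)$ for $m=d$.

For $g\le0$, therefore, the condition $w_g(c)=o(\sqrt k)$ is insufficient for uniform consistency, by the factor $(\log c)^{d-1}$. Our next result shows that no uniform bound is free of $V$, although only one set is to be estimated.

**Theorem 1.3.** *Let $d=2$, $1\le k\le n/3$ and $c_0\ge e^7k$. There is an open set $C$, a union of finitely many polygons and a half-plane, with the following property. For every estimator $\tilde p$ there is an exact pair $(P,C)$, with $\gamma=(0,0)$ and $c\le2c_0$, such that $P^n\{|\tilde p/P(C)-1|>1/4\}\ge1/4$.*

**Remark 1.1.** For fixed $\Gamma$, Lemma 2.2 gives $w_\Gamma=O(w_{\underline\gamma})$. So, under Conditions 1–5 with $\beta=O(k^{-1/2})$ and bounded $V$, the rate of Drees and de Haan (2015) needs no spectral density, no monotonicity and no fixed standardized set. The extra logarithms come from nearly equal indices. We do not obtain a limit law, and we do not claim that the dependence on $d$, $V$ and $\beta$ is optimal.

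**Remark 1.2.** Theorem 1.1 holds on one event for all choices of $\hat\theta$. If $\hat p$ is not measurable, read error probabilities as outer probabilities; Theorem 1.2 is unaffected. Every family of sets definable in the real exponential field has finite VC dimension (Wilkie (1996); Laskowski (1992)). For such sets, polyhedra in particular, definable choice gives a Borel version of $\hat p$ (van den Dries (1998), Chapter 6).

**Remark 1.3.** The fit is a minimum distance method in the spirit of Yatracos (1985). Its analysis uses commutators of two flows, as in the Chow–Rashevskii theorem, because no Taylor expansion is available for a singular measure. The lower bounds use Le Cam's method (Tsybakov (2009), Chapter 2).

## 2 Proof of Theorem 1.1

We need two lemmas on convolutions and four propositions. The idea is to factor the discrepancy between the fitted and the true extrapolation into $O(w_\Gamma(c))$ small maps, each of which almost preserves the measure of sets in the range of the data. In this section $K$ denotes constants depending only on $m$ and $M$.

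Put $\phi_0=1$, $\phi_i=\phi_{i-1}*e_{g_i}$ and $\phi=(\phi_1,\dots,\phi_m)$. These functions are entire in $(t,g_1,\dots,g_m)$, and nonnegative and nondecreasing for $t\ge0$. Also $w_\Gamma(e^t)=\int_0^t\phi_m$. Since $\phi_i'(t)\sim t^{i-1}/(i-1)!$ as $t\to0$, the functions $\phi_1',\dots,\phi_m'$ are linearly independent, whether or not the $g_i$ are distinct.

**Lemma 2.1.** *Every $y\in\mathbb R^m$ is a sum of at most $K(1+|y|)$ terms $\pm\phi(s)$ with $0\le s\le1$.*

*Proof.* By linear independence and analyticity, there are $s_1,\dots,s_m\in(0,1)$ for which the vectors $\phi'(s_i)$ form a basis. By the inverse function theorem, the image of $[0,1]^m$ under $(t_i)\mapsto\sum_i(\phi(t_i)-\phi(s_i))$ contains a closed ball about $0$. Its radius $r$ can be kept fixed in a neighbourhood of $(g_1,\dots,g_m)$. By compactness one $r>0$ serves for all of $[-M,M]^m$. Now split $y$ into $\lceil|y|/r\rceil$ equal parts. □

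**Lemma 2.2.** *(a) For distinct $g_i$, each $1*e_{g_j}$ is a linear combination of $\phi_1,\dots,\phi_m$, and $w_\Gamma$ is a linear combination of $w_{g_1},\dots,w_{g_m}$.*

*(b) For integers $l\ge1$, $\ \sum_{s=0}^{l-1}(1+|\phi(s)|)\le Kw_\Gamma(e^l)$.*

*Proof.* (a) Since $e_g*e_{g'}=(e_g-e_{g'})/(g'-g)$, each $\phi_i'$ lies in the span of the $e_{g_j}$. By linear independence the two spans coincide. Integration gives both claims.

(b) For $h>0$, monotonicity gives $\phi_{i+1}(s+h)\ge he^{-Mh}\phi_i(s)$. Taking $h=1/(2m)$ and iterating, we get
$$\phi_i(s)\le K\phi_m(s+\tfrac12)\le2K\int_s^{s+1}\phi_m\qquad(0\le i\le m).$$
Sum over $i$ and $s$. □

In particular $w_\Gamma(c)\ge1/K$. Thus we may take both $\varepsilon$ and $w_\Gamma(c)\varepsilon$ to be as small as needed. By equivariance we may also assume $a=1$ and $b=0$. Define the maps
$$J_s=G_{-s}\hat G_{-1}G_{1+s},\qquad s\ge0 .$$

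**Proposition 2.1.** *For every integer $l\ge1$, the map $\hat G_{-l}G_l$ is a product of at most $Kw_\Gamma(e^l)$ factors $J_s^{\pm1}$ with $0\le s\le1$.*

*Proof.* Cancellation gives $\hat G_{-l}G_l=J_0J_1\cdots J_{l-1}$. Write $J_0x=\lambda x+\mu$. Since $J_s=G_{-s}J_0G_s$ and $G_sx=e^{\gamma s}x+\psi_\gamma(s)$, we have
$$J_sx=\lambda x+e^{-\gamma s}\mu+(\lambda-1)e^{-\gamma s}\psi_\gamma(s)=J_0x+(\lambda-1-\gamma\mu)\int_0^se^{-\gamma r}dr .$$
By Lemma 2.2(a), $J_sJ_0^{-1}$ is therefore the translation by $A\phi(s)$, for a matrix $A$ not depending on $s$.

By Lemma 2.1, $\phi(s)=\sum_i\pm\phi(s_i)$ with at most $K(1+|\phi(s)|)$ terms and all $s_i\in[0,1]$. Hence
$$J_s=\Big(\prod_i(J_{s_i}J_0^{-1})^{\pm1}\Big)J_0 .$$
Lemma 2.2(b) bounds the total number of factors. □

Let $\mathcal B$ consist of the sets $B\cap E_0$ with $B\in\mathcal A$, and the half-spaces $\{x_j>y\}$ with $y\ge0$.

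**Proposition 2.2.** *With probability at least $1-K/u^2$,*
$$\sup_{B\in\mathcal B}|Q_n(B)-Q(B)|\le\varepsilon. \tag{1}$$
*On this event, $\Delta(\hat\theta)\le6\varepsilon$ and $\|\hat\theta-\theta\|_\infty\le K\varepsilon$.*

*Proof.* For a suitably measurable class of VC dimension $V$, consisting of subsets of a set of probability $q$, we have $E\sup|P_n-P|^2\le KVq/n$ (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1). Our classes are suitably measurable because their indicators are jointly Borel in the point and a Euclidean parameter. Apply the inequality to the sets $B\cap E_0$ with $q\le2dk/n$, and to each of the $d$ families of half-spaces with $q\le2k/n$. Markov's inequality gives (1).

By (1) and Conditions 3 and 4, $\Delta(\theta)\le5\varepsilon$. Hence $\Delta(\hat\theta)\le6\varepsilon$. So for $t\in\{1,2,3\}$ and $s\in[0,4]$,
$$|Q_n\{x_j>\hat T_j(t)\}-e^{-t}|\le6\varepsilon,\qquad|Q_n\{x_j>T_j(s)\}-e^{-s}|\le2\varepsilon .$$
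Monotonicity yields $T(t-K\varepsilon)\le\hat T(t)\le T(t+K\varepsilon)$. Finally, $\theta$ is a smooth function of $T(1),T(2),T(3)$, because
$$e^\gamma=\frac{T(3)-T(2)}{T(2)-T(1)},\qquad a=\frac{T(2)-T(1)}{e^\gamma\psi_\gamma(1)},\qquad b=T(1)-a\psi_\gamma(1).$$
This proves the last claim. □

From now on assume (1). For $hx=\lambda x+\mu$ put $\|h\|=\max_j(|\lambda_j-1|+|\mu_j|)$. Then $1+\|hh'\|\le(1+\|h\|)(1+\|h'\|)$. Proposition 2.2 gives $\|J_s^{\pm1}\|\le K\varepsilon$ for $0\le s\le1$. So for $l\le L$, every partial product $h$ in Proposition 2.1 satisfies
$$\|h\|\le\exp(Kw_\Gamma(c)\varepsilon)-1, \tag{2}$$
which is as small as we please.

**Proposition 2.3.** *If $0\le s\le1$, $B\in\mathcal A$, and both $B$ and $J_sB$ lie in $E_1$, then $|Q(J_sB)-Q(B)|\le30\varepsilon$.*

*Proof.* The set $B'=G_sJ_sB$ belongs to $\mathcal A$ and lies in $E_1\subset\hat E_0$. Moreover $\hat G_1B'=G_{1+s}B\subset E_0$. From $\Delta(\hat\theta)\le6\varepsilon$ and (1),
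$$|eQ(G_{1+s}B)-Q(G_sJ_sB)|\le10\varepsilon .$$
Multiply by $e^s$ and apply Condition 4 to both terms. □

**Proposition 2.4.** $|\hat L-L|\le1/2$.

*Proof.* Let $l=\lfloor L\rfloor$, $h=\hat G_{-l}G_l$ and $S_0=G_{-l}C$. Then $C\subset\hat E_{l+t}$ if and only if $S_0\subset\{x\not\le h^{-1}\hat T(t)\}$. By (2) and Proposition 2.2,
$$E_{t+1/4}\subset\{x\not\le h^{-1}\hat T(t)\}\subset E_{t-1/4}\qquad(-1\le t\le2).$$
Since $\sup\{t:S_0\subset E_t\}=L-l$, the claim follows on taking $t=L-l\pm1/2$. □

*Proof (of Theorem 1.1).* By Proposition 2.4, $L-9/2<N\le L-5/2$. Hence $S=G_{-N}C\subset E_2$.

Apply the factors of $\hat G_{-N}G_N$ from Proposition 2.1 to $S$, one after another. By (2), all intermediate sets lie in $E_1$, and the last one is $\hat G_{-N}C$. Proposition 2.3 gives
$$|Q(\hat G_{-N}C)-Q(S)|\le Kw_\Gamma(c)\varepsilon .$$
Further, $|Q_n(\hat G_{-N}C)-Q(\hat G_{-N}C)|\le\varepsilon$ by (1), and $|Q(S)-e^NQ(C)|\le\varepsilon$ by Condition 4. Add these three inequalities and multiply by $e^{-N}k/n\le e^{9/2}k/(nc)$. □

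## 3 Proof of Theorems 1.2 and 1.3

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is subadditive over products, and total variation distance is at most $H$.

We use the following form of Le Cam's argument. Suppose that $P_0^n$ and a mixture of laws $P_\omega^n$ are at total variation distance at most $1-\kappa$. Suppose also that no number is within relative error $\eta$ of both $P_0(C)$ and some $P_\omega(C)$. Then, for any estimator, the probabilities of a relative error above $\eta$ under $P_0$ and under some $P_\omega$ add up to at least $\kappa$.

Let $R+1$ be standard exponential. All our laws have the following form.

**Lemma 3.1.** *Let $D$ be independent of $R$, with $|D_j|\le1/2$ for all $j$, and let $x_0\le\psi_\gamma(-1)$. Let $X=\psi_\gamma(R+D)$ with probability $ek/n$ (the tail part), and $X=x_0$ otherwise. Then Conditions 3 and 4 hold with $\beta=0$ for all Borel sets, with $T(t)=\psi_\gamma(t+\mu)$ and $\mu_j=\log Ee^{D_j}$.*

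*Proof.* For $r\le-1$ we have $\psi_\gamma(r+D)\le T(0)$. So for $B\subset E_0$,
$$Q(B)=\int_{\mathbb R}\Pr\{\psi_\gamma(r+D)\in B\}\,e^{-r}dr .$$
Both conditions follow, since $G_t\psi_\gamma(y)=\psi_\gamma(y+t)$. □

Let $\rho(z)=\cos^2(\pi z/2)$ on $[-1,1]$. This is a probability density with $\int((\sqrt\rho)')^2=\pi^2/4$, so
$$H^2(\rho,\rho(\cdot-x))\le3x^2. \tag{3}$$

*Proof (of Theorem 1.2).* We concentrate the law near a hyperplane on the exponential scale. We then perturb the indices so that the displacement normal to this hyperplane is proportional to $w_\Gamma$.

Put $L=\log c_0$ and $f(t)=w_\Gamma(e^t)$. By Lemma 2.2(a) and analyticity, $f(t)=\sum_jq_jw_{\gamma_j}(e^t)$ for all real $t$, with some coefficients $q_j$. The function $f$ is bounded on $[-1,0]$, and $f(t)\le t^{d+1}e^{t\max(-g,0)}$ for $t\ge0$. As $g>-1/2$, $Ef(R)^2$ is bounded in terms of $d,g,M$. Choose $\delta=\kappa_0/\sqrt k$, with $\kappa_0=\kappa_0(d,g,M)\in(0,1)$ so small that
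$$3ek\delta^2Ef(R)^2\le1/5 .$$

Let $\alpha=(1-d,1,\dots,1)$ and $v_j=\delta q_j/\alpha_j$. For $\sigma>0$ define the linear bijection $A_\sigma:(t,\xi_2,\dots,\xi_{d-1},\zeta)\mapsto y$ by
$$y_1=t,\qquad y_j=t+\sigma\xi_j\quad(2\le j<d),\qquad\alpha\cdot y=\sigma^2\zeta .$$
Let $U=(R,\xi,\zeta)$ have independent components, with $\xi_j$ and $\zeta$ of density $\rho$. Then $A_\sigma U=R+D$, with $D$ independent of $R$ and bounded by $O(\sigma)$. Let $P_0$ and $P_1$ be the laws of Lemma 3.1 with this $D$, the point $x_0=\psi_\gamma(-2)$, and indices $\gamma$ and $\gamma+\sigma^2v$ respectively. Take
$$C=\psi_\gamma\big(\{y:y_1>L,\ \alpha\cdot y>0\}\big).$$
As $\gamma$ and $L$ vary, the affine images of $C$ form one family definable in the real exponential field. This gives $V_d$, by Remark 1.2.

Now let $\sigma\to0$, keeping everything else fixed. The set $C$ lies in $\{x_1>\psi_{\gamma_1}(L)\}$ and has $\psi_\gamma(L)$ in its closure. Hence $c\to c_0$ under both laws.

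In the coordinates $A_\sigma^{-1}\psi_\gamma^{-1}(x)$, the two tail parts are the laws of $U$ and $\Phi_\sigma(U)$, where
$$\Phi_\sigma=A_\sigma^{-1}\psi_\gamma^{-1}\psi_{\gamma+\sigma^2v}A_\sigma .$$
This map is defined on any given bounded set once $\sigma$ is small. Since $\partial_g\psi_g(y)/\psi_g'(y)=w_g(e^y)$, we have, locally in $C^1$,
$$\psi_\gamma^{-1}\psi_{\gamma+\sigma^2v}(y)=y+\sigma^2\big(v_jw_{\gamma_j}(e^{y_j})\big)_j+O(\sigma^4).$$
Moreover $A_\sigma(t,\xi,\zeta)\to(t,\dots,t)$ and $\sigma^2A_\sigma^{-1}y\to(0,\dots,0,\alpha\cdot y)$. Therefore $\Phi_\sigma$ converges locally in $C^1$ to the diffeomorphism
$$\Phi(t,\xi,\zeta)=(t,\xi,\zeta+\delta f(t)).$$
The densities of $\Phi_\sigma(U)$ then converge almost everywhere to that of $\Phi(U)$. By Scheffé's lemma the laws converge in total variation.

By (3), $\lim nH^2(P_0,P_1)\le3ek\delta^2Ef(R)^2\le1/5$. So $P_0^n$ and $P_1^n$ are at distance at most $1/2$ for small $\sigma$.

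Let $r=\min(1,\delta f(L))$. We have $P_0(C)=k/(2nc_0)$, whereas
$$P_1(C)\to\frac k{nc_0}\Pr\{\zeta+\delta f(R)>0\mid R>L\}\ge\frac k{nc_0}\cdot\frac{1+r}2 .$$
Here we used that $f$ is increasing on $[0,\infty)$ and that the distribution function of $\zeta$ is concave on $[0,1]$. For small $\sigma$, both pairs are exact and $P_1(C)/P_0(C)\ge1+r/2$. No number is then within relative error $r/6$ of both. The theorem follows with $\kappa=\kappa_0/6$. □

The next lemma is a digit construction of a Besicovitch set, as in Sawyer (1987) and Keich (1999). Fefferman (1971) also exploits lines that overlap in one region and separate in another. For an integer $\nu\ge1$ and $x\in[0,1)$ put
$$\chi_\nu(x)=\frac1\nu\sum_{i=1}^{\nu-1}2^{-i}\lfloor2^ix\rfloor,\qquad y_\nu(x,s)=sx-\chi_\nu(x).$$

**Lemma 3.2.** *For $0\le s\le1$, the range of $y_\nu(\cdot,s)$ has Lebesgue measure at most $2/\nu$. For $s\le-1$ and $x$ uniform, $y_\nu(x,s)$ has a density bounded by $1$.*

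*Proof.* In terms of the binary digits $x_j$ of $x$,
$$y_\nu(x,s)=\sum_{j\ge1}\big(s-(1-j/\nu)_+\big)x_j2^{-j}.$$
For $0\le s\le1$, choose $i\in\{1,\dots,\nu\}$ with $1-i/\nu\le s\le1-(i-1)/\nu$. For $j\ge i$, the bracket lies in $[0,(j-i+1)/\nu]$. So the range is covered by $2^{i-1}$ intervals of length $2^{2-i}/\nu$.

For $s\le-1$, we have $|y_\nu(x,s)-y_\nu(x',s)|\ge|x-x'|$, because $\chi_\nu$ is nondecreasing. □

*Proof (of Theorem 1.3).* Put $L=\log c_0$, $I=10n^2$ and $\eta=1/(60I)$. We use the coordinates $s=x_1-L$ and $y=(x_2-x_1)/\sigma$. Let $S=R-L$, and let $S'$ be $S$ conditioned on $S\le-1$. Let $U$ be uniform on $[0,1]$ and independent of everything else.

Each law below gives mass $1-ek/n$ to $x_0=(-2,-2)$. Its tail part is the law of $(S,\lambda S+Z)$, where $\lambda\in[0,1)$ is a constant and $Z$ is independent of $S$ with $|Z|\le3$. For small $\sigma$, dividing $x_2$ by $1+\sigma\lambda$ gives a law as in Lemma 3.1 with $\gamma=0$. The law $P_0$ has $\lambda=0$ and $Z=U$.

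*Construction.* Let $\ell_0$ be a power of $2$ with $(L+2)\ell_0\le\eta$. For $i=1,\dots,I$ proceed as follows. Put $\ell=\ell_{i-1}$, and write each $\lambda\in[0,\ell_0)$ as $\lambda'+\ell x$ with $\lambda'\in\ell\mathbb Z$ and $x\in[0,1)$. Let $m_i=\lceil3/(\ell\eta^2)\rceil$, choose an integer $\nu\ge2m_i/\eta$, and define
$$F_i(\lambda,s)=\lambda s-\ell\chi_\nu(x)=\lambda's+\ell y_\nu(x,s).$$

Let $x$ be uniform and $-L-1\le s\le-1$. By Lemma 3.2, $\ell y_\nu(x,s)$ has a density bounded by $1/\ell$, supported in $[-\eta,\eta]$. Average its translates by $m_i$ independent uniform points of $[0,1]$. By the Cauchy–Schwarz inequality, the expected $L^1$ distance between this average and its mean is at most $(3/(m_i\ell))^{1/2}\le\eta$. The mean is within $\eta$ of the uniform law in total variation, and $|\lambda's|\le\eta$.

Integrating over $S'$, we can therefore fix the $m_i$ points so that the following holds. If $\tau_i$ is drawn uniformly from them, then for every $\lambda'$,
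$$(S',F_i(\lambda'+\ell x,S')+\tau_i)\ \text{ is within }3\eta\text{ of }(S',U)\text{ in total variation.} \tag{4}$$

As $\lambda$ and $\tau_i$ vary, the segments $\{(s,F_i(\lambda,s)+\tau_i):0\le s\le1\}$ sweep out finitely many triangles. By Lemma 3.2, their union has area at most $m_i(\ell_0/\ell)(2\ell/\nu)\le\eta$. Choose $0<h_i\le\eta$ and a finite union $O_i$ of open rectangles, of area at most $2\eta$, containing the closed $h_i$-neighbourhood of this union. Finally, let $\ell_i$ be a power of $2$ with $\ell_i\le2^{-\nu}\ell$ and $(L+1)\ell_i\le\eta h_i$.

For $\omega=(\lambda,\tau_1,\dots,\tau_I)$, let the tail part of $P_\omega$ be the equal mixture of the laws of
$$(S,\ F_i(\lambda,S)+\tau_i+h_iU),\qquad i=1,\dots,I. \tag{5}$$
Take $C=\{s>1\}\cup\big(\{s>0\}\cap\bigcup_iO_i\big)$. Then
$$P_\omega(C)=\frac k{nc_0},\qquad e^{-1}\le\frac{nc_0}kP_0(C)\le e^{-1}+2I\eta<\frac12 .$$
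As $\sigma\to0$ we have $c\to c_0$, uniformly in $\omega$. So all these pairs are exact for small $\sigma$.

*Comparison of the samples.* Draw $\omega$ uniformly. Then draw one observation from each component in (5), with $S'$ in place of $S$. In the $i$-th observation, round $\lambda$ down to a multiple of $\ell_i$. This does not affect $\chi_\nu(x)$, so it changes the law by at most $(L+1)\ell_i/h_i\le\eta$.

After rounding, the first $i-1$ observations depend on $\lambda$ only through the $\lambda'$ of stage $i$. Given these observations and $\lambda'$, the variables $x$ and $\tau_i$ are still independent and uniform. By (4), the $i$-th rounded observation is then within $5\eta$ of $(S',U)$, where we allow $\eta$ for the rounding and $\eta$ for the term $h_iU$. Thus the $I$ original observations are within $6I\eta$ of independent copies of $(S',U)$.

In a sample of size $n$, some component is used twice with probability at most $n^2/I$. Some tail observation has $S>-1$ with probability at most $ek/c_0$. Hence $\int P_\omega^n\,d\omega$ and $P_0^n$ are at distance at most
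$$n^2/I+ek/c_0+6I\eta<1/2 .$$
No number is within relative error $1/4$ of both $P_0(C)$ and $P_\omega(C)$, so Le Cam's argument applies. □

## 4 Result in function space

**Example.** Water levels are recorded along a dike. Failure occurs when the level at one end is high and a weighted contrast of the levels at several gauges exceeds a bound. Does it matter whether the extreme value index varies along the dike?

Define $T$ and $G_t$ pointwise, for continuous functions $\gamma$, $a>0$ and $b$. A law $P$ on $C[0,1]$ has a *Pareto tail* with index function $\gamma$ if, for some $a$, $b$ and $q>0$,

1. $P\{f(s)>b(s)\}=q$ for all $s$;
2. $P(G_tB)=e^{-t}P(B)$ for all $t\ge0$ and all Borel sets $B\subset\{f:f\not\le b\}$.

Above its threshold, such a process is a generalized Pareto process (Ferreira and de Haan (2014)).

A *wedge* is a set of the form
$$\Big\{f:\ f(0)>u,\ \sum_{r=1}^d\alpha_rf(s_r)>y\Big\}.$$
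A sequence of wedges $C_n$ is *admissible* for $P$ if $d_n=O(\log n)$, $P\{f(0)>u_n\}=1/n$ and $P(C_n)\ge1/(4n)$. An estimator is a Borel function of the $n$ complete paths and the parameters of the wedge.

**Theorem 4.1.** *Let $\gamma\in C[0,1]$.*

*(a) Suppose that $\gamma$ is a constant greater than $-1/2$. Compute $\hat p$ from the sites of $C_n$, with $k=\lfloor\sqrt n\rfloor$. Then $\hat p/P(C_n)\to1$ in probability, for every $P$ with a Pareto tail of index $\gamma$ and every admissible sequence.*

*(b) Suppose that $\gamma$ is not constant. There are a process $X$ and a function $z$ such that the laws $P_\vartheta$ of $X+\vartheta z$, $\vartheta\in\mathbb R$, have Pareto tails with index function $\gamma$ and the following property. For every estimator and Lebesgue-almost every $\vartheta$, the estimator fails to be ratio consistent under $P_\vartheta$ along some admissible sequence.*

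**Remark 4.1.** In (b) only the real number $\vartheta$ is unknown, and $\gamma$ may be positive and arbitrarily close to a constant. Theorem 3.1 of Ferreira, de Haan and Lin (2005) is not contradicted, since here the standardized failure set varies with $n$.

*Proof.* (a) Let $d=O(\log n)$ be the number of sites, including $0$. For large $n$, Conditions 1–5 of Section 1 hold with $m=1$, $\beta=0$ and $V=O(d)$. Admissibility gives $c\ge k$. Also $1/(4n)\le P(C_n)\le dk/(nc)$, so $c\le4dk$. Theorem 1.1 bounds the relative error by $O_P(w_\gamma(4dk)\,d/\sqrt k)$, which tends to zero since $\gamma>-1/2$.

(b) Here $K$ and $\kappa$ denote positive constants depending only on $\gamma$. Put
$$g=\gamma(0),\qquad\lambda=4\|\gamma\|_\infty+1,\qquad z=(g-\gamma)/\lambda .$$
Then $|z|\le1/2$ and $z(0)=0$, and the range of $z$ is a nondegenerate interval.

Let $R$ now be standard exponential, and let $\zeta_1,\zeta_2,\dots$ have density $\rho$, all independent. With $G_tf=\psi_\gamma(t)+e^{\gamma t}f$, define
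$$D=\frac1{4\lambda}\sum_{i\ge1}\zeta_iz^i,\qquad X=G_RD .$$
We can write $D=\psi_\gamma(D')$ with $|D'|\le1/2$, so that $X=\psi_\gamma(R+D')$. The computation in Lemma 3.1 shows that $X$ has a Pareto tail. So does $X+\vartheta z$, with $b$ replaced by $b+\vartheta z$.

*Distance between the laws.* Since $\gamma=g-\lambda z$, all functions below are power series in $z$. Let $\|\cdot\|$ be the $\ell^2$ norm of the coefficients. We have
$$ze^{-\gamma t}=e^{-gt}\sum_{i\ge0}\frac{(\lambda t)^i}{i!}z^{i+1}.$$
The asymptotics of the modified Bessel function $I_0$ give
$$v(t)^2:=\|ze^{-\gamma t}\|^2=e^{-2gt}I_0(2\lambda t)\asymp e^{2(\lambda-g)t}(1+t)^{-1/2}\qquad(t\ge0).$$

Now $X+\vartheta z=G_R(D+\vartheta ze^{-\gamma R})$. Given $R$, a change of $\vartheta$ therefore just shifts the independent variables $\zeta_i$. By (3) and subadditivity,
$$H^2(P_\vartheta,P_{\vartheta+\delta})\le E\min\{2,K\delta^2v(R)^2\}.$$
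Put $L=\log n$, and note that $\lambda-g\ge1$. For $|\delta|\le K/v(L)$, the right-hand side is at most
$$2e^{-L}+K\int_0^L(1+L-t)^{1/2}e^{-2(L-t)}e^{-t}dt\le K/n .$$
For large $n$, the Hellinger affinity of $P_\vartheta^n$ and $P_{\vartheta+\delta}^n$ is thus bounded away from zero. Their total variation distance is at most $1-\kappa$.

*The wedges.* Let $d_n=\lceil6\lambda L\rceil+1$. Since $x^i/i!\le2^{-i}$ for $i\ge2ex$, the first $d_n$ coefficients of $ze^{-\gamma L}$ carry a fraction $1-o(1)$ of its norm.

Evaluation at a site $s$ corresponds to the vector $(z(s)^i)_{i\ge0}\in\ell^2$. Take $d_n$ sites with distinct values of $z$ tending to $0$. The divided differences of the corresponding vectors tend to the first $d_n$ unit vectors. Hence, for large $n$, there is a functional $\Lambda_nf=\sum_{r\le d_n}\alpha_rf(s_r)$ that has norm $1$ on $\ell^2$ and satisfies
$$\Lambda_n(ze^{-\gamma L})\ge v(L)/2 .$$

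Given $R=t$,
$$\Lambda_nX=\Lambda_n\psi_\gamma(t)+\frac1{4\lambda}\sum_{i\ge1}\zeta_i\,\Lambda_n(e^{\gamma t}z^i).$$
Multiplication by $e^{\gamma t}$ has norm at most $e^{(g+\lambda)t}$ on $\ell^2$, and $\|\psi_\gamma(t)\|<\infty$. So the conditional second moment of $\Lambda_nX$ is bounded uniformly in $n$, and the sequence $\Lambda_nX$ is tight.

The coefficients $\Lambda_n(e^{\gamma t}z^i)$ do not all vanish, because the closed span of the $e^{\gamma t}z^i$, $i\ge1$, contains $ze^{-\gamma L}$. So $\Lambda_nX$ has a continuous law. Let $y_n<y_n'$ be its lower and upper quartiles. By tightness,
$$\delta_n:=\frac{y_n'-y_n}{\Lambda_n(ze^{-\gamma L})}\le\frac K{v(L)}\to0 .$$
Define the wedge
$$C_n=\{f:f(0)>\psi_g(L),\ \Lambda_n(G_{-L}f)>y_n'\}.$$
Its first inequality says that $R>L$, which has probability $1/n$. Given this event, $G_{-L}X$ has the law of $X$. Also $G_{-L}(X+\delta z)=G_{-L}X+\delta ze^{-\gamma L}$. Consequently, for all $\vartheta$,
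$$P_\vartheta(C_n+\vartheta z)=\frac1{4n},\qquad P_{\vartheta+\delta_n}(C_n+\vartheta z)=\frac3{4n}.$$

*Almost every $\vartheta$.* We argue as in Le Cam's theorem on superefficiency. Both sequences $C_n+\vartheta z$ and $C_n+(\vartheta-\delta_n)z$ are admissible for $P_\vartheta$. Let $\eta_n(\vartheta)$ be the larger of the two $P_\vartheta^n$-probabilities that the estimator has relative error above $1/4$ for these wedges. By the two-point argument,
$$\eta_n(\vartheta)+\eta_n(\vartheta+\delta_n)\ge\kappa$$
for all $\vartheta$ and all large $n$.

Suppose that $\eta_n\to0$ on a set of positive measure. Then there is a set $A$ of positive measure on which $\eta_n<\kappa/2$ for all $n\ge n_0$. By Steinhaus' theorem, $A\cap(A-\delta_n)\ne\emptyset$ for large $n$. This is a contradiction. □
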